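# A SHORT PROOF THAT AUGMENTED PRICES COORDINATE LOCALLY CONSTRAINED AGENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jose, Harker and Ungar studied augmented resource prices $p+qR$ for agents with concave revenues, convex resource use and compact, convex feasible sets that allow inactivity. We give a short proof of their existence theorem. As printed, the theorem is false in two respects: every supply must be assumed positive, and uniqueness holds for an agent's resource demand but not always for its activity level. With these corrections, we prove that for every $q>0$ there are prices at which demands are unique, no resource is overdrawn, and every unexhausted resource has $p_i=0$. The prices are constructed one resource at a time, each as an infimum of ratios. No fixed point theorem, separation theorem or continuity of demand is used. A second short argument gives unique and feasible demands at $q=0$, where the condition on unexhausted resources must be dropped.

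## Introduction

An auctioneer who divides resources among independent agents would like to announce prices and let each agent choose for itself. Linear prices may not suffice, because an agent can be indifferent among many demands of which only some fit the supply. For agents described by linear programs (LPs), Jennergren [1] overcame this by letting the unit price rise slightly with the amount bought.

Jose, Harker and Ungar [2] carried the idea over to nonlinear programs (NLPs). Their argument runs through six lemmas. They establish strict concavity of the objectives, obtain continuity of demand from the maximum theorem, bound demand at high prices, and then cite an existence theorem for nonlinear complementarity problems [3].

Lagrangian duality offers a shorter route. Market-clearing prices are the multipliers of a planner's problem (see Harks [4, Theorem 2.3]), and multipliers exist under Slater's condition [5], [6, Theorem 28.2]. This is the simplest existing route that we know. However, it leaves the main difficulty inside the multiplier theorem, whose usual proof rests on the separation of convex sets.

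This paper gives a complete proof that needs neither result. It uses the existence of a maximum on a compact set and two inequalities, each obtained by mixing two plans. The idea for the first inequality is classical: it is the one-dimensional step of the Hahn–Banach theorem, due to Helly [7]. Kneser [8] combined a similar comparison of ratios with induction to prove a minimax theorem, and Bartl [9] proved Farkas' lemma by induction on the constraints. Our contribution is to apply this device to augmented pricing, where inactivity supplies the strictly feasible point at every step.

We first show by examples which parts of the printed statement cannot hold. We then prove the corrected statement, and close by discussing lost revenue, zero supplies and the relation to other proofs.

## The Need for a Corrected Statement

There are $n$ agents and $m$ resources, with supply $\bar R\in\Re^m_+$. Vector inequalities are componentwise, so $\bar R>0$ means that every supply is positive. The model is that of [2].

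**Definition 1 (NLP Agent).** Agent $j$ has

- a compact, convex set $X^j\subseteq\Re^{n_j}$ of activity levels, with $0\in X^j$;
- a continuous, concave revenue $f_j:X^j\to\Re$;
- a continuous resource use $R^j:X^j\to\Re^m_+$, with convex components and $R^j(0)=0$.

Given $p\in\Re^m_+$ and $q\ge0$, it solves

$$\max_{x^j\in X^j}\; f_j(x^j)-p^TR^j(x^j)-q\|R^j(x^j)\|^2. \tag{1}$$

Let $X^{j*}$ be the set of solutions. The agent's *demand is unique* if $R^j$ is constant on $X^{j*}$. □

Proposition 1 of [2] asserts that for all $\bar R\ge0$ and $q\ge0$, some price makes every $X^{j*}$ a singleton and keeps total demand within $\bar R$. The model and proof there take $q>0$. That proof also aims at complementarity, meaning that $p_i=0$ whenever Resource $i$ is not exhausted.

One agent is enough to refute the printed statement.

**Example 1.** Let $X^1=[0,1]^2$, $R^1(x)=x_1+x_2$ and $f_1(x)=\sqrt{x_1+x_2}$. The objective depends only on $r=x_1+x_2$ and equals $\sqrt r-pr-qr^2$. This is positive for small $r>0$, so demand is positive for all $p$ and $q$.

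If $\bar R=0$, no price keeps demand within supply. If $\bar R=1$, a demand within supply has $0<r\le1$. The whole segment $\{x\in X^1:x_1+x_2=r\}$ is then optimal, so $X^{1*}$ is not a singleton. □

The singleton claim comes from Lemma 1 of [2], whose strict inequality fails when the inner function takes the same value at two different points. Lemma 5 there divides by a quantity that vanishes when a supply is zero.

At $q=0$, unique and feasible demand may be incompatible with complementarity.

**Example 2.** Let $X^1=[0,2]$, $f_1(x)=R^1(x)=x$, $\bar R=1$ and $q=0$. For $p<1$, demand exceeds supply. For $p=1$, it is not unique. For $p>1$, the resource has a positive price and goes unused. □

Finally, [2] describes the resulting coordination as optimal for small $q$. For nonlinear agents this cannot mean that total revenue is exactly maximized.

**Example 3.** Two agents have $X^j=[0,1]$, $R^j(x)=x$ and $f_j(x)=j\sqrt x$ for $j=1,2$. With $\bar R=1$, total revenue is maximized only at $(1/5,4/5)$, where both marginal revenues are $\sqrt5/2$. The agents choose this plan only if $p+2q/5=\sqrt5/2=p+8q/5$, which forces $q=0$. □

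## Existence of Augmented Prices

For a plan $x=(x^1,\dots,x^n)$ in $X=X^1\times\dots\times X^n$, define the excess demand and the augmented revenue by

$$\Delta(x)=\sum_jR^j(x^j)-\bar R,\qquad W(x)=\sum_j\Big(f_j(x^j)-q\|R^j(x^j)\|^2\Big).$$

Both are continuous, and each $\Delta_i$ is convex. The square of a nonnegative convex function is convex, so $W$ is concave.

Call $x$ *feasible* if $\Delta(x)\le0$, and a *response* to $p$ if every $x^j$ solves Eq. 1. The agents' objectives add up to $W-p^T\Delta$ plus a constant, and their choices are independent. Hence the responses to $p$ are exactly the maximizers of $W-p^T\Delta$ on $X$.

Our main result is the following.

**Proposition 1.** *For NLP agents with $\bar R>0$ and $q>0$, there is a price $p^*\in\Re^m_+$ such that:*

1. *every agent's demand at $p^*$ is unique;*
2. *every response $x$ to $p^*$ satisfies $\Delta(x)\le0$ and $p^{*T}\Delta(x)=0$;*
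3. *the responses to $p^*$ are exactly the feasible plans that maximize $W$ among feasible plans.* □

Part 2 says that $p^*$ solves the complementarity problem NCP 1 of [2]. By part 3, the sets $X^{j*}$ are all singletons exactly when the planner's maximizer is unique. In particular, the singleton conclusion holds when each $f_j-q\|R^j\|^2$ is strictly concave, as [2] took it to be.

We begin by pricing a single constraint.

**Lemma 1.** *Let $F$ be concave and $g$ convex on a convex set $C$, with $g$ negative somewhere. If $F\le0$ wherever $g\le0$, then $F\le\lambda g$ on all of $C$, where*

$$\lambda=\inf\left\{\frac{F(z)}{g(z)}:z\in C,\ g(z)<0\right\}\in[0,\infty). \tag{2}$$

*Proof.* The set in Eq. 2 is nonempty and its members are nonnegative, so $0\le\lambda<\infty$. The inequality $F(y)\le\lambda g(y)$ holds by definition of $\lambda$ if $g(y)<0$, and by hypothesis if $g(y)=0$.

Suppose $g(y)>0$. For any $z$ with $g(z)<0$, form the convex combination

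$$w=\frac{g(y)\,z-g(z)\,y}{g(y)-g(z)}.$$

Convexity gives $g(w)\le0$, so $F(w)\le0$. Concavity then gives $g(y)F(z)-g(z)F(y)\le0$, that is, $F(y)/g(y)\le F(z)/g(z)$. Taking the infimum over $z$ yields $F(y)\le\lambda g(y)$. □

Next, the quadratic charge breaks ties between demands.

**Lemma 2.** *If $q>0$, every agent's demand is unique at every $p\ge0$.*

*Proof.* Suppose two solutions of Eq. 1 have demands $r\ne s$, and let $z$ be their midpoint. Since $0\le R^j(z)\le(r+s)/2$,

$$\|R^j(z)\|^2\le\left\|\frac{r+s}2\right\|^2<\frac{\|r\|^2+\|s\|^2}2.$$

The rest of the objective, $f_j-p^TR^j$, is concave. So $z$ is strictly better than both solutions, a contradiction. □

We now replace the supply constraints by prices, one at a time.

*Proof of Proposition 1.* For $i=0,\dots,m$, let

$$C_i=\{x\in X:\Delta_k(x)\le0\text{ for all }k>i\}.$$

These sets are compact and convex, and they contain $0$. The set $C_0$ consists of the feasible plans, and $C_m=X$. Let $W^*$ be the maximum of $W$ on $C_0$. We choose $p_1^*,\dots,p_m^*\ge0$ in turn so that

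$$F_i:=W-W^*-\sum_{k\le i}p_k^*\Delta_k\le0\quad\text{on }C_i. \tag{3}$$

This holds for $i=0$. If it holds for $i-1$, then the concave function $F_{i-1}$ is nonpositive on $C_{i-1}=\{x\in C_i:\Delta_i(x)\le0\}$. Also $\Delta_i(0)=-\bar R_i<0$. Lemma 1, applied to $F_{i-1}$ and $\Delta_i$ on $C_i$, therefore gives the required $p_i^*$. At $i=m$ we have

$$W(x)-p^{*T}\Delta(x)\le W^*\qquad\text{for all }x\in X. \tag{4}$$

Let $x^*$ be any feasible plan with $W(x^*)=W^*$. Eq. 4 gives $p^{*T}\Delta(x^*)\ge0$, and feasibility gives the reverse inequality. Thus $p^{*T}\Delta(x^*)=0$, and $x^*$ attains equality in Eq. 4, so it is a response.

Part 1 is Lemma 2. Consequently, every response $x$ has $\Delta(x)=\Delta(x^*)$, which proves part 2. Such an $x$ also attains equality in Eq. 4, so $W(x)=W^*$. This proves part 3. □

The same proof works with $q\|R^j\|^2$ replaced by $\Psi(R^j)$, for any continuous, nondecreasing, strictly convex $\Psi$ on $\Re^m_+$. It therefore also covers the wider family of price schedules mentioned in [2].

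The printed statement in [2] allows $q=0$, although the proof there does not. By Example 2, we can ask only for unique and feasible demands in that case. The following proof adapts the farthest-point construction of exposed points, due to Straszewicz [10] (see also Lau [11]). It is independent of the lemmas and uses no convexity.

**Proposition 2.** *For NLP agents with $\bar R>0$ and $q\ge0$, there is a price $p\in\Re^m_+$ at which every agent's demand is unique and every response is feasible.*

*Proof.* Let $S(x)=\sum_jR^j(x^j)$ and $M=\max_XW-W(0)\ge0$. Choose $c\in\Re^m$ so large that $2(c_i-S_i(x))\bar R_i>M$ for all $i$ and all $x\in X$. Let $x^*$ maximize $W+\|c-S\|^2$ on $X$, and set $p=2(c-S(x^*))>0$. Expanding the square about $S(x^*)$ gives, for all $x\in X$,

$$W(x)-p^TS(x)+\|S(x)-S(x^*)\|^2\le W(x^*)-p^TS(x^*). \tag{5}$$

So $x^*$ is a response, and every response has total demand $S(x^*)$. Changing one agent's solution at a time shows that each individual demand is unique. Finally, Eq. 5 at $x=0$ gives

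$$p_iS_i(x^*)\le p^TS(x^*)\le W(x^*)-W(0)\le M<p_i\bar R_i,$$

so $S(x^*)\le\bar R$. □

## Discussion

Nothing in this section is needed for the proofs above.

**How Much Revenue Is Lost.** Suppose $\bar R>0$ and $q>0$, and let $x^*$ be a response to the price of Proposition 1. Write $W=V-qQ$, where $V=\sum_jf_j$ is total revenue and $Q=\sum_j\|R^j\|^2$. Since demands are nonnegative, every feasible $y$ has $Q(y)\le\|\sum_jR^j(y^j)\|^2\le\|\bar R\|^2$. Part 3 then gives

$$V(x^*)\ge W(x^*)\ge W(y)\ge V(y)-q\|\bar R\|^2.$$

Thus the loss is at most $q\|\bar R\|^2$. Example 3 shows that it can be positive for every $q>0$.

If, in addition, the $f_j$ and $R^j$ are linear and the $X^j$ are polytopes, the loss is zero for small $q$. This is known from Jennergren [1] and from the perturbation theorem of Mangasarian and Meyer [12], and it can be checked directly. The set $C_0$ is now a polytope. If all its vertices maximize $V$, there is nothing to prove. Otherwise, let $\delta>0$ be the smallest revenue shortfall of a nonoptimal vertex.

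Write $x^*=(1-t)y+tz$ with $0\le t\le1$, where $y$ maximizes $V$ on $C_0$ and $z$ is a convex combination of nonoptimal vertices. Then $V(x^*)\le V(y)-t\delta$ and $Q(x^*)\ge(1-t)^2Q(y)\ge Q(y)-2t\|\bar R\|^2$. Hence

$$0\le W(x^*)-W(y)\le t\,(2q\|\bar R\|^2-\delta),$$

which forces $t=0$ when $q<\delta/(2\|\bar R\|^2)$.

**When Some Supplies Are Zero.** Suppose $q>0$ and exactly the first $k\ge1$ supplies are zero. The conclusions of Proposition 1 then hold if and only if, for some $L\ge0$,

$$W\le W^*+L(\Delta_1+\dots+\Delta_k)\quad\text{on }C_k. \tag{6}$$

Given Eq. 6, set $p_1^*=\dots=p_k^*=L$ and start the induction in Eq. 3 at $i=k$. Conversely, the conclusions imply Eq. 4. On $C_k$ we have $\Delta_i\ge0$ for $i\le k$ and $\Delta_i\le0$ for $i>k$, so Eq. 6 follows with $L=\max_{i\le k}p_i^*$. This is a bounded-steepness condition of the kind used by Gale [13], and it is what fails in Example 1 when $\bar R=0$.

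**Relation to Other Proofs.** Eq. 4 is the conclusion of Slater's theorem, and we claim no novelty for that inequality. The saving lies in how it is reached. The separation proof must first establish a separating hyperplane theorem. It then builds auxiliary convex sets, determines the signs of the normal vector, and excludes a vertical hyperplane. Minimizing the dual function instead requires showing that the minimum is attained and that the function can be differentiated. A penalty argument requires a bound on the approximate prices and a passage to the limit.

Here Lemma 1 replaces those steps, and Eq. 2 gives each price by a formula. The price of Resource $i$ is the infimum of the loss per unit left unused, when the earlier resources are traded at their prices and the later ones are still rationed.

## Conclusion

For NLP agents with positive supplies and any $q>0$, augmented prices exist that make demands unique, feasible and complementary to the prices. The proof takes one maximum, one infimum for each resource, and a midpoint comparison. Unique and feasible demands can also be obtained at $q=0$. The further claims in [2], concerning zero supplies, unique activity levels and exact optimality, are false in general, and we have given conditions under which each of them holds.
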